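# On the Limits of Learning Beyond the Largest Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which assumptions on the limiting shape of a tail allow one to learn, in relative error, the probability of exceeding the maximum of an i.i.d. sample. Under each such assumption, the asymptotic minimax risk equals that of an explicit problem about a Poisson process. When this risk is zero we call the assumption rigid. For any prescribed confidence below one, a single estimator learns under all rigid assumptions at once. The classical domain of attraction with index $\gamma$ is rigid exactly when $\gamma\ge-1/2$. Almost periodic tails are rigid, and so are certain chaotic tails, up to a sharp threshold. Yet none of these assumptions allows the confidence to tend to one. In particular, no estimator is consistent on the regularly varying tails of a known index.

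## 1. Introduction

Let $Y_1,\dots,Y_n$ be i.i.d. from an unknown continuous distribution $F$ on $\mathbb R$, and write $\bar F=1-F$. The probability that the next observation exceeds all of them is
$$W_n:=\bar F\Big(\max_{i\le n}Y_i\Big).$$
The empirical distribution gives this event no mass, so an estimate of $W_n$ has to extrapolate. We ask: "What must we know about the tail of $F$ in order to learn $W_n$?"

**Definition 1.** An *estimator* is a sequence of measurable maps $\hat W_n:\mathbb R^n\to[0,1]$. For $\delta\ge0$, it *$\delta$-learns* a family of distributions if, for every $F$ in the family and every $\epsilon>0$,
$$\limsup_{n\to\infty}\ \mathbf P_F\left\{\left|\frac{\hat W_n}{W_n}-1\right|>\epsilon\right\}\le\delta .$$

The case $\delta=0$ is consistency, which Mossel and Ohannessian (2015) call PAC-learning in relative error. They proved that the missing mass of a discrete distribution cannot be learned distribution-free, and sketched the same conclusion for $W_n$. Beirlant and Devroye (1999) had obtained a related result for the density of the maximum. Mossel and Ohannessian read their result as a justification of the assumptions of extreme value theory. It does not say whether those assumptions suffice, or which others could replace them.

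The basic assumption of that theory is that the rescaled tail converges, that is, $F$ lies in a domain of attraction. This is enough to estimate the extreme value index $\gamma$ consistently. Estimators of tail probabilities and quantiles at the edge of the sample go back to Weissman (1978). Their standard analysis adds a second-order condition on the speed of convergence (de Haan and Ferreira, 2006, Chapter 4). Minimax bounds (Drees, 2001; Novak, 2014) and adaptive rates for the index (Boucheron and Thomas, 2015) also concern such speeds. Using convergence alone, Müller and Wang (2017) build confidence intervals from a fixed number of order statistics, whose normalized width does not vanish. De Valk (2016) examines the limitations of the usual approximation at levels $n^{-\tau}$ with $\tau>1$, far beyond the sample.

Our main contribution treats every assumption that specifies the limiting shapes of the rescaled tail. There may be one such shape, as in the classical theory, or a compact set of them, as for an oscillating tail. We find the exact asymptotic minimax risk under each assumption, and we give one estimator that succeeds whenever this risk is zero.

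The result shows that convergence of the rescaled tail is not needed for extrapolation. It also shows that convergence is never enough for consistency. For a fixed parameter, confidence can be boosted by taking a median over disjoint subsamples. For $W_n$, every $\delta>0$ may be attainable while $\delta=0$ is not. All our lower bounds are realized by a fixed distribution that does not change with $n$.

Section 2 states and proves the main result. Section 3 applies it to classical, almost periodic and chaotic tails, and gives a parallel impossibility result for the missing mass. Section 4 lists open questions.

#### Notation

We identify $F$ with its quantile function $U(s)=\inf\{y:\bar F(y)\le e^{-s}\}$, $s>0$. These are exactly the strictly increasing, left-continuous functions. We have $\bar F(U(s))=e^{-s}$, and may take $Y_i=U(E_i)$ with $E_i$ i.i.d. standard exponential. Put
$$Z_n=(1-W_n)^n,\qquad \hat Z_n=(1-\hat W_n)^n,\qquad R_n(\hat Z,F)=\mathbf E_F(\hat Z_n-Z_n)^2 .$$
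The variable $Z_n$ depends only on the $E_i$ and is uniform on $(0,1)$.

We write $\Gamma_1<\Gamma_2<\cdots$ for the points of a unit-rate Poisson process on $(0,\infty)$, and set $S_i=-\log\Gamma_i$ and $Z=e^{-\Gamma_1}$. Affine maps are always increasing.

## 2. Main Result

We first say what an assumption on the limiting shape is. The *window* of $U$ at time $t>1$ is
$$U_t(s)=\frac{U(t+s)-U(t)}{U(t)-U(t-1)},\qquad s>-t .$$
A *shape* is a continuous, strictly increasing $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u(-1)=-1$. Its windows $u_t$, $t\in\mathbb R$, are defined by the same formula. Convergence of windows and shapes is locally uniform.

**Definition 2.** A distribution is *tame* if every sequence $t\to\infty$ has a subsequence along which $U_t$ converges to a shape. These shapes form its *limit set*. The *domain* $D(\mathcal K)$ of a limit set $\mathcal K$ consists of all tame distributions whose limit set is contained in $\mathcal K$.

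A limit set is compact, by a diagonal argument. It is closed under $u\mapsto u_r$, since $(U_t)_r=U_{t+r}$. Tameness is a variant of the stochastic compactness of de Haan and Resnick (1984). The classical theory is the case of the single shape
$$u^\gamma(s)=\frac{e^{\gamma s}-1}{1-e^{-\gamma}},\qquad u^0(s)=s .$$
Indeed, $D(\{u^\gamma\})$ is the set of continuous distributions in the max-domain of attraction with index $\gamma$ (de Haan and Ferreira, 2006, Theorem 1.1.6).

Next comes the Poisson problem. The *pattern* of a sequence $y_1>y_2>\cdots$ is the sequence of ratios $(y_i-y_{i+1})/(y_i-y_{i+2})$. It determines the $y_i$ up to an affine map. Let $\rho^u$ be the pattern of $u(S_1),u(S_2),\dots$. For Borel $\psi:[0,1]^{\mathbb N}\to[0,1]$, put
$$r(\psi,u)=\mathbf E\big(\psi(\rho^u)-Z\big)^2,\qquad V(\mathcal K)=\inf_\psi\ \sup_{u\in\mathcal K}r(\psi,u).$$

**Definition 3.** A limit set $\mathcal K$ is *rigid* if there is a Borel $\psi$ such that $\psi(\rho^u)=Z$ almost surely, for every $u\in\mathcal K$.

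**Theorem 1.** *Let $\mathcal K$ be the limit set of a tame distribution.*

**(a)** *The asymptotic minimax risk is*
$$\inf_{\hat Z}\ \sup_{G\in D(\mathcal K)}\ \limsup_{n\to\infty}R_n(\hat Z,G)=V(\mathcal K).$$
*The domain $D(\mathcal K)$ is $\delta$-learnable for every $\delta>0$ if and only if $\mathcal K$ is rigid.*

**(b)** *For every $\delta>0$, one estimator $\delta$-learns the union of the domains of all rigid limit sets.*

**(c)** *The domain $D(\mathcal K)$ is never $0$-learnable. More precisely, let $F\in D(\mathcal K)$, and suppose that $\hat W_n$ $0$-learns the continuous distributions $G$ for which $\bar G/\bar F$ is eventually constant. Then there are $G^\star\in D(\mathcal K)$ and $n_j\to\infty$ such that $\hat W_{n_j}/W_{n_j}\to0$ in probability under $G^\star$.*

**Corollary 1.** *For every $\delta>0$, one estimator $\delta$-learns all continuous distributions in the max-domains of attraction with $\gamma\ge-1/2$. For each $\gamma<-1/2$, the domain is not $\delta$-learnable for small $\delta$. No max-domain of attraction is $0$-learnable, even when $\gamma$ is known.*

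**Remark.** The proof of (c) also applies to the quantile of order $1-1/n$. No estimator of this quantile is ratio-consistent on the regularly varying tails of a given index. In particular, no data-driven choice of threshold makes Weissman's estimator consistent there.

### 2.1 Proof Outline

A *local rule* is a continuous $\phi:[0,1]^{\mathbb N}\to[0,1]$ that depends on finitely many coordinates. Applied to the pattern of the sample in decreasing order, it estimates $Z_n$. If the sample is too small, it returns $1/2$. The proof has four steps.

- Local rules attain $V(\mathcal K)$ up to any positive error.
- No estimator does better. We splice a Poisson sample onto the body of a known distribution, which turns any estimator into a rule for the Poisson problem. An induction assembles the resulting bad tails into one member of $D(\mathcal K)$.
- A good local rule can be found without knowing $\mathcal K$, by testing candidates on small subsamples.
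- A small change in the hazard rate over a long stretch changes $W_n$ by a large factor. It affects only a bounded expected number of observations, so a consistent estimator cannot react to it.

The idea that an assumption of convergence leaves nothing usable except the limit problem appears in Müller (2011), for tests and for models that vary with $n$. The induction follows the stagewise construction of Mossel and Ohannessian (2015). Selection by enumeration is due to Gold (1967). The last step uses Le Cam's contiguity, in the spirit of Brown and Low (1996).

### 2.2 Proof Details

Fix a limit set $\mathcal K$ and write $V=V(\mathcal K)$.

#### Local Rules

**Lemma 1.**

1. *If the windows at time $\log n$ of distributions $F_n$ converge to a shape $u$ along a sequence of $n$, then $R_n(\phi,F_n)\to r(\phi,u)$ along it, for every local rule $\phi$.*
2. *$V=\inf_\phi\max_{u\in\mathcal K}r(\phi,u)$, where the infimum is over local rules.*
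3. *$V=0$ if and only if $\mathcal K$ is rigid.*

*Proof.* For fixed $k$, the $k$ largest values of $E_i-\log n$ converge in law to $S_1,\dots,S_k$. We may take this convergence to be almost sure, and then $Z_n\to Z$. Patterns are affine invariant, so the pattern of the sample can be computed by applying the window to these values. Each coordinate converges to that of $\rho^u$, because $u$ is continuous and strictly increasing. Bounded convergence gives 1. It also shows that $r(\phi,\cdot)$ is continuous.

Local rules form a convex set, on which $r(\cdot,u)$ is convex. The probability measures $\pi$ on $\mathcal K$ form a compact convex set. The minimax theorem (Sion, 1958) gives
$$\inf_\phi\max_u r(\phi,u)=\max_\pi\inf_\phi\int r(\phi,u)\,\pi(du).$$
Every Borel $\psi$ is a limit of local rules in $L^2$ of the law of the pattern under $\pi$. Hence the right side is at most $\sup_u r(\psi,u)$ for every $\psi$. This proves 2.

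If $V=0$, choose $\psi_j$ with $\sup_u r(\psi_j,u)\le2^{-j}$. Then $\psi_j(\rho^u)\to Z$ almost surely for each $u$, so $\limsup_j\psi_j$ witnesses rigidity. The converse is immediate. ∎

Passing to subsequences in part 1, we get
$$\limsup_n R_n(\phi,G)\le\max_{u\in\mathcal K}r(\phi,u)\qquad\text{for all }G\in D(\mathcal K). \tag{1}$$
Together with part 2, this is the upper bound in Theorem 1(a).

#### Coupling

For the lower bound, fix an estimator $\hat Z$. For $L\ge1$, say that $U$ is *$L$-good at $t$* if $t>L$ and some $u\in\mathcal K$ satisfies $|U_t-u|\le1/L$ on $[-L,L]$. By compactness, $U\in D(\mathcal K)$ if and only if, for each $L$, it is $L$-good at all large times.

Let $f$ be positive, strictly increasing and left-continuous on $(0,\infty)$. The *continuation of $U$ at $t$ by $f$* is the quantile function $\tilde U$ that equals $U$ on $(0,t]$ and satisfies
$$\tilde U(t+s)=U(t)+\big(U(t)-U(t-1)\big)f(s),\qquad s>0 .$$
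Its window at $t$ is $U_t$ to the left of $0$ and $f$ to the right.

**Lemma 2.** *Let $U$ be tame with limit set $\mathcal K$, and let $L'\ge1$ and $T',\eta>0$. There are $t>T'$, $v\in\mathcal K$, $c>0$ and $n>1/\eta$ such that the continuation $\tilde U$ of $U$ at $t$ by $cv$ is $L'$-good at $t$, and*
$$R_n(\hat Z,\tilde U)\ge V-\eta .$$

*Proof.* The set $\mathcal K$ is compact and consists of limits of windows of $U$. So there is a finite set $\mathcal T$ of times exceeding $\max(T',L')$ such that each shape in $\mathcal K$ is within $1/(2L')$, on $[-L',L']$, of some $U_t$ with $t\in\mathcal T$.

We build a randomized rule for the Poisson problem. Let $y_i=u(S_i)$, with $u\in\mathcal K$ unknown, and let $m$ be large. The pattern determines the numbers
$$\xi_i:=\frac{y_i-y_m}{y_m-y_{\lceil em\rceil}}=c\,v(S_i-S_m),\qquad\text{where}\quad v=u_{S_m}\in\mathcal K,\quad c=\frac{-1}{v(S_{\lceil em\rceil}-S_m)} .$$
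The rule does not know $v$ or $c$. It proceeds as follows.

1. Choose the least $t\in\mathcal T$ minimizing $\sup_{-L'\le s\le0}|U_t(s)-\xi_{\lceil me^{-s}\rceil}|$. Set $n=\lfloor(m-m^{2/3})e^t\rfloor$.
2. List the numbers $U(t)+(U(t)-U(t-1))\xi_i$, for $i<m$, in uniformly random order.
3. Draw $n$ independent observations from $U$. Replace the $N$ that exceed $U(t)$ by the first $N$ entries of the list.
4. Return $\hat Z_n$ of the resulting sample, or $1/2$ if the list is too short.

Let $\tilde U$ be the continuation of $U$ at $t$ by $cv$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $u$.

By the law of large numbers, $\sup_{s\le0}|S_{\lceil me^{-s}\rceil}-S_m-s|\to0$ almost surely. On bounded intervals, $\mathcal K$ is bounded and equicontinuous. Therefore, with probability $1-o(1)$,
$$\sup_{-L'\le s\le0}|\xi_{\lceil me^{-s}\rceil}-v(s)|\le\frac1{4L'}\qquad\text{and}\qquad\sup_{0\le s\le L'}|cv(s)-v(s)|\le\frac1{L'} .$$
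On this event the minimum in step 1 is at most $3/(4L')$, so $|U_t-v|\le1/L'$ on $[-L',0]$. Thus $\tilde U$ is $L'$-good at $t$.

For fixed $u$, the objects $t,n,c,v$ are functions of $S_m,S_{m+1},\dots$. Condition on these variables. The differences $S_i-S_m$ for $i<m$ are then the order statistics of $m-1$ independent standard exponentials. The list in step 2 consists of the values $\tilde U(t+S_i-S_m)$. It is therefore an i.i.d. sample from $\tilde U$ conditioned to exceed $U(t)$. If the list were extended by further such draws, step 3 would produce an exact i.i.d. sample of size $n$ from $\tilde U$. Let $Z_n$ refer to that sample.

By Chebyshev's inequality, $m-2m^{2/3}\le N\le m-1$ with probability $1-o(1)$. In that case no extension is needed, and the largest entry of the list is used with probability $N/(m-1)=1-o(1)$. When it is used,
$$Z_n=\big(1-e^{-t}\Gamma_1/\Gamma_m\big)^n .$$
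Since $ne^{-t}/\Gamma_m\to1$, we obtain $Z_n-Z\to0$ in probability. The risk of our rule at $u$ is therefore at most $\mathbf E\,R_n(\hat Z,\tilde U)+o(1)$.

Averaging the output over the auxiliary randomness gives a Borel rule with no greater risk. By the definition of $V$, some $u\in\mathcal K$ has $\mathbf E\,R_n(\hat Z,\tilde U)\ge V-o(1)$. Risks are at most one, and $\tilde U$ is $L'$-good at $t$ with probability $1-o(1)$. So for large $m$, some realization has all the required properties. ∎

#### Induction Step

We now splice a second time, so that the construction can be repeated.

**Lemma 3.** *Let $U$ be tame with limit set $\mathcal K$ and $L$-good at all times $\ge T$, and let $T'>0$. There is a quantile function $U'$ with the same two properties, equal to $U$ on $(0,T']$, such that $R_n(\hat Z,U')\ge V-1/L$ for some $n>L$.*

*Proof.* There is $L'>2L$ such that being $L'$-good at $t$ implies being $L$-good throughout $[t-L,t+L]$. Otherwise, compactness would give windows $g_i\to u\in\mathcal K$ and shifts $r_i\to r$ such that no $(g_i)_{r_i}$ is within $1/L$ of $\mathcal K$ on $[-L,L]$. This contradicts $(g_i)_{r_i}\to u_r\in\mathcal K$.

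Apply Lemma 2 with this $L'$ and $\eta=1/(2L)$. Choose $r>L'$ with $ne^{-t-r}\le\eta$. On $[-L',L']$, the window of $\tilde U$ at $t+r$ equals $v_r\in\mathcal K$. Choose $t'>\max(T,L')$ with $|U_{t'}-v_r|\le1/L'$ on that interval. Let $U'$ be the continuation of $\tilde U$ at $t+r$ by $U_{t'}$.

Then $U'$ is $L'$-good at $t$ and at $t+r$, hence $L$-good within distance $L$ of either time. At any other time $\ge T$, its window on $[-L,L]$ is a window of $v$, or a window of $U$ at a time $\ge T$. So it is $L$-good there too. Eventually $U'$ is an affine image of a time shift of $U$, so it is tame with limit set $\mathcal K$.

Finally, samples of size $n$ from $U'$ and $\tilde U$, built from the same exponentials, differ with probability at most $ne^{-t-r}\le\eta$. The risk bound follows. ∎

Start with any tame $U^{(1)}$ whose limit set is $\mathcal K$. Given $U^{(L)}$, choose $T_L$ such that it is $L$-good at all times $\ge T_L$. Choose $T'_L\ge T_L+L$, with $n_{L-1}e^{-T'_L}\le1/L$ if $L>1$. Take both sequences of times increasing. Lemma 3 supplies $U^{(L+1)}$ and $n_L$.

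The functions $U^{(L)}$ stabilize on bounded intervals. Their limit $U^\star$ agrees with $U^{(L+1)}$ on $(0,T'_{L+1}]$. It is therefore $L$-good on $[T_L,T_{L+1}]$ for each $L$, and so belongs to $D(\mathcal K)$. Coupling the samples once more gives
$$R_{n_L}(\hat Z,U^\star)\ge V-2/L .$$
This proves the formula in Theorem 1(a).

Since $nw(1-w)^{n-1}\le1$, we have $|\hat Z_n-Z_n|\le|\log(\hat W_n/W_n)|$. An estimator that $\delta$-learns $D(\mathcal K)$ thus has limiting risk at most $\delta$, which forces $V\le\delta$. By Lemma 1, rigidity is necessary in (a). Its sufficiency follows from (b).

#### Selection

**Lemma 4.** *For every $a>0$ there is an estimator with $\limsup_nR_n(\hat Z,F)\le a$ for every $F$ that lies in some domain $D(\mathcal K)$ with $V(\mathcal K)<a$.*

*Proof.* Let $\phi_1,\phi_2,\dots$ be a uniformly dense sequence of local rules in which each member occurs infinitely often. Set aside the first $l=\lfloor\sqrt n\rfloor$ observations, and let $\hat F$ be their empirical distribution function. For $j\le m\le\log l$, form $\lfloor l/m\rfloor$ disjoint blocks of size $m$ from them. Let $\hat R_{j,m}$ be the average over blocks of
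$$\big(\phi_j(\text{block})-\hat F(\max\text{ of block})^m\big)^2 .$$
Replacing $\hat F$ by $F$ changes this average by at most $2m\|\hat F-F\|_\infty=O_{\mathbf P}(l^{-1/2}\log l)$. Chebyshev's inequality and a union bound then give
$$\max_{j\le m\le\log l}|\hat R_{j,m}-R_m(\phi_j,F)|\to0\quad\text{in probability.}$$

Select the least $j\le\log l$ such that $\hat R_{j,m}\le a$ for all $m\in[j,\log l]$, or $j=1$ if there is none. Apply $\phi_j$ to the other $n-l$ observations.

By Lemma 1 and (1), some $j^\star$ has $\sup_{m\ge j^\star}R_m(\phi_{j^\star},F)<a$. It passes the test with probability tending to one. Each $j<j^\star$ with $\limsup_mR_m(\phi_j,F)>a$ has a fixed $m\ge j$ at which its risk exceeds $a$, so it fails with probability tending to one.

Thus, with probability tending to one, we select one of finitely many rules whose limiting risk is at most $a$. The selection is independent of the other observations. These contain the overall maximum with probability $1-l/n$, in which case their target is $Z_n^{1-l/n}=Z_n+o(1)$. ∎

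To prove (b), let $\hat Z^{(j)}$ be the estimator of Lemma 4 with $a=\delta8^{-j}$, and put
$$I_j=\big[\hat Z_n^{(j)}-2^{-j},\ \hat Z_n^{(j)}+2^{-j}\big]\cap[0,1].$$
Take the largest $J\le n$ for which $I_1\cap\dots\cap I_J$ is nonempty, and let $\hat Z_n$ be the midpoint of this intersection.

In the domain of a rigid set, Markov's inequality gives $\limsup_n\mathbf P\{Z_n\notin I_j\}\le\delta2^{-j}$. If $Z_n$ lies in $I_1,\dots,I_k$ and $n\ge k$, then $J\ge k$ and $\hat Z_n\in I_k$. Hence, for every $k$,
$$\limsup_n\mathbf P\{|\hat Z_n-Z_n|>2^{1-k}\}\le\delta .$$
By concavity of $x\mapsto1-e^{-x/n}$, the ratio $\hat W_n/W_n$ lies between $1$ and $\log\hat Z_n/\log Z_n$. Since $Z_n$ is uniform, the probability that $|\hat Z_n-Z_n|\le2^{1-k}$ while $|\hat W_n/W_n-1|>\epsilon$ tends to zero as $k\to\infty$, uniformly in $n$. This proves (b).

#### Contiguity

It remains to prove (c). Let $U$ be the quantile function of $F$. For $h:(0,\infty)\to[1/2,1]$, put $H(x)=\int_0^xh$. Let $X$ have survival function $\bar P_h=e^{-H}$, and let $G_h$ be the law of $U(X)$. Its quantile function is $U\circ H^{-1}$.

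If $h\to1$, then $H^{-1}(t+s)-H^{-1}(t)\to s$ locally uniformly, so $G_h\in D(\mathcal K)$. If $h=1$ eventually, then $\bar G_h/\bar F$ is eventually constant. We view the estimator as a function of $X_1,\dots,X_n$, with target $\bar P_h(\max_iX_i)$.

Start with $h_2\equiv1$ and $n_1=1$. Suppose that $h_j=1$ outside a bounded interval. For large $n$, define $x$ by $n\bar P_{h_j}(x)=e^{j^2}$. It lies beyond that interval. Put
$$h'=h_j-\tfrac1j\,\mathbf 1_{[x,\,x+j^2]} .$$
The density ratio of $P_{h'}$ to $P_{h_j}$ is $1$ below $x$ and at most $e^j$ above it. Under $h_j$, the likelihood ratio of the sample therefore has second moment at most
$$\big(1+e^{j^2+2j}/n\big)^n\le C_j:=\exp\big(e^{j^2+2j}\big),$$
a bound that does not depend on $n$.

Let $A_n=\{\hat W_n>2\bar P_{h_j}(\max_iX_i)\}$. By hypothesis, $\mathbf P_{h_j}(A_n)\to0$. By Cauchy–Schwarz, for large $n$,
$$\mathbf P_{h'}(A_n)\le\big(C_j\,\mathbf P_{h_j}(A_n)\big)^{1/2}\le1/j .$$
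Fix such an $n=n_j\ge je^{j^2}n_{j-1}$, and set $h_{j+1}=h'$.

Beyond $x+j^2$ we have $\bar P_{h_{j+1}}=e^j\bar P_{h_j}$, and $n_j\bar P_{h_{j+1}}(x+j^2)=e^j$. So under $h_{j+1}$, the maximum exceeds $x+j^2$ except with probability $\exp(-e^j)$ or less. Consequently
$$\mathbf P_{h_{j+1}}\big\{\hat W_{n_j}/W_{n_j}\le2e^{-j}\big\}\ge1-\tfrac1j-\exp(-e^j).$$

The pointwise limit $h^\star$ of the $h_j$ tends to $1$ at infinity. By the choice of $n_{j+1}$, a sample of size $n_j$ reaches the next modified interval with probability at most $1/j$. The last display therefore holds under $h^\star$ with a further loss of $1/j$. Taking $G^\star=G_{h^\star}$ completes the proof of Theorem 1. ∎

For the Remark, take $U(x)=e^{\gamma x}$ with $\gamma>0$. The quantile of order $1-1/n_j$ is $e^{\gamma(x+j^2)}$ under $h_j$, and is $e^{\gamma j}$ times larger under $h^\star$. The same proof applies, with $A_n$ the event that the estimate exceeds twice the quantile under $h_j$.

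## 3. Discussions

### 3.1 Recognizing rigidity

Let $w$ be an affine image of a shape in $\mathcal K$. The points $w(S_i)$ form a Poisson process. The expected number above $y$ is $\Lambda(y)=\exp(-w^{-1}(y))$, understood as $\infty$ below the range of $w$ and $0$ above it. We call these the *tail functions* of $\mathcal K$. Rigidity depends on how closely two of them can agree, compared with the Poisson noise $\sqrt\Lambda$.

**Lemma 5.**

1. *Suppose that any two tail functions satisfying*
$$\tilde\Lambda(y)=\Lambda(y)+O\big(\Lambda(y)^{1/2}\log\Lambda(y)\big)\qquad\text{as }\Lambda(y)\to\infty \tag{2}$$
*are equal. Then $\mathcal K$ is rigid.*
2. *Suppose that two tail functions have intensities $\lambda,\tilde\lambda$ with $\{\lambda>0\}\subset\{\tilde\lambda>0\}$ and $\int(\sqrt\lambda-\sqrt{\tilde\lambda})^2<\infty$. If they differ at a point where $0<\Lambda<\infty$, then $\mathcal K$ is not rigid.*

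*Proof.* Call $\Lambda$ compatible with $y_1>y_2>\cdots$ if $\Lambda(y_i)=i+O(i^{1/2}\log i)$. The true tail function is almost surely compatible, since $\Lambda(y_i)=\Gamma_i$. By monotonicity, two compatible tail functions satisfy (2), so there is at most one. Compatibility is a Borel relation, so the Lusin–Souslin theorem makes this $\Lambda$ a Borel function of the sequence. By uniqueness, $e^{-\Lambda(y_1)}$ is affine invariant. It equals $Z$ almost surely, which proves 1.

Under the conditions on the intensities in 2, the Poisson law with intensity $\lambda$ is absolutely continuous with respect to that with intensity $\tilde\lambda$ (Takahashi, 1990). A witness to rigidity would then equal both $e^{-\Lambda(y_1)}$ and $e^{-\tilde\Lambda(y_1)}$ almost surely under the first law. But these differ with positive probability. ∎

*Proof of Corollary 1.* According as $\gamma$ is positive, zero or negative, the tail functions of $\{u^\gamma\}$ are
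$$C(y-\mu)^{-1/\gamma},\qquad Ce^{-y/\sigma},\qquad C(\mu-y)^{1/|\gamma|}.$$
In the first two cases, $\tilde\Lambda/\Lambda\to1$ determines both parameters. In the third it determines $C$, and a change in $\mu$ changes $\Lambda$ by an amount of order $\Lambda^{1-|\gamma|}$. Lemma 5 gives rigidity for $\gamma>-1/2$.

For $\gamma<-1/2$, compare $\mu=0$ with $\mu=1$. The integrand $(\sqrt\lambda-\sqrt{\tilde\lambda})^2$ is locally integrable and is $O(|y|^{1/|\gamma|-3})$ at $-\infty$. It is thus integrable, and rigidity fails.

For $\gamma=-1/2$, the points are $y_i=\mu-\sigma\sqrt{\Gamma_i}$, and $\sigma=\lim_i(y_1-y_i)/\sqrt i$. So the pattern determines
$$\sqrt i-\frac{y_1-y_i}{\sigma}=\sqrt{\Gamma_1}-\frac{\Gamma_i-i}{2\sqrt i}+o(1)\quad\text{almost surely.}$$
Along $i=4^j$, the variables $(\Gamma_i-i)/\sqrt i$ are centered, with covariances $2^{-|j-j'|}$. Their averages over $j\le J^2$ have variance at most $3/J^2$, and so tend to zero almost surely. This recovers $\Gamma_1$ and proves rigidity. Theorem 1 now gives all three claims. ∎

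The threshold $-1/2$ is familiar from endpoint estimation and likelihood theory (Hall, 1982; Smith, 1985). Below it, Theorem 1 gives the exact risk, $\mathbf E\,\mathrm{Var}(Z\mid\rho^{u^\gamma})$. At $\gamma=-1$, the pattern depends only on the differences $\Gamma_i-\Gamma_1$, which are independent of $\Gamma_1$. The risk is then $1/12$, and ignoring the data is minimax.

### 3.2 Learning in various families

Many tails with no classical limit are rigid. To describe some, we use a version of the dithered exponential suggested by Mossel and Ohannessian. Given $b>1$ and a sequence $\omega_j\in[0,1]$, let
$$\bar F(y)=b^{-y-\theta_{\lfloor y\rfloor}\|y\|},\qquad\theta_j=\frac{1+\omega_j}4,\qquad y\ge0, \tag{3}$$
where $\|y\|$ is the distance from $y$ to the nearest integer.

**Theorem 2.** *The following distributions are tame.*

1. *Let $\bar F(y)=y^{-\alpha}e^{-g(\log y)}$ for large $y$, where $g$ is Bohr almost periodic with Lipschitz constant less than $\alpha$. The limit set is rigid.*
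2. *In (3), let $\omega_j\in\{0,1\}$. The limit set is rigid if and only if $(\omega_j)$ is eventually periodic.*
3. *In (3), let $\omega_{j+1}=f(\omega_j)$, where $f$ has Lipschitz constant $\beta$. The limit set is rigid if $\beta^2<b$. For a dense orbit of the tent map $f(\omega)=1-|2\omega-1|$, it is rigid if $b>4$ and not rigid if $b<4$.*

*Proof.* The function $-\log\bar F$ is bi-Lipschitz in $\log y$ in case 1, and in $y$ in the other cases. Tameness follows from the Arzelà–Ascoli theorem.

In case 1, the tail functions are $C(y-\mu)^{-\alpha}\exp(-g^*(\log(y-\mu)))$, where $g^*$ is a uniform limit of translates of $g$. If two satisfy (2), they have the same $\mu$. Their log-ratio is then an almost periodic function of $\log(y-\mu)$ that tends to zero at $-\infty$. It must vanish identically.

For (3), the tail functions are
$$C\,b^{-z-\theta_{\lfloor z\rfloor}\|z\|},\qquad z=(y-\mu)/\sigma,$$
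where $C,\sigma>0$ and $\mu$ are arbitrary and $\theta$ is now a two-sided limit of shifts of the given sequence. Suppose that two satisfy (2). Their growth rates force equal scales, so we may take both scales to be $1$ and the locations to be $0$ and $\mu$. For a constant $\kappa$,
$$\kappa+\theta_{\lfloor y\rfloor}\|y\|-\tilde\theta_{\lfloor y-\mu\rfloor}\|y-\mu\|\to0\qquad\text{as }y\to-\infty .$$
Integer values of $y$ give $\kappa\ge\|\mu\|/4$, and integer values of $y-\mu$ give $\kappa\le-\|\mu\|/4$. So $\kappa=0$ and, after reindexing, $\mu=0$. Evaluating (2) at half-integers gives
$$|\omega_{-j}-\tilde\omega_{-j}|=O(j\,b^{-j/2}).$$
For periodic sequences this forces equality. In case 3, both sequences are orbits of $f$. For fixed $i$ we get $|\omega_i-\tilde\omega_i|=O(\beta^{i+j}j\,b^{-j/2})$, which tends to zero if $\beta^2<b$. Lemma 5 gives the positive claims.

Suppose that a binary sequence is not eventually periodic. Then for each length, some word of that length is followed infinitely often by $0$ and infinitely often by $1$. By compactness, two limit sequences agree at all negative indices and differ at $0$. Their intensities are positive, equal on $(-\infty,0)$ and integrable on $(0,\infty)$. Part 2 of Lemma 5 applies.

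For a dense orbit of the tent map, every two-sided orbit is a limit sequence. Compare $\omega\equiv0$ with the orbit $\tilde\omega_j=2^j$ for $j\le0$ and $\tilde\omega_j=0$ for $j>0$. On $[-j,-j+1)$, the intensities have mass $O(b^j)$ and ratio $1+O(2^{-j})$. The integral in Lemma 5 is at most a constant times $\sum_jb^j4^{-j}$, which is finite if $b<4$. ∎

In the tent example, it is the lighter tails that can be learned.

Theorem 1(c) shows that consistency needs something beyond the limiting shape. For a rigid $\mathcal K$, any prescribed speed of convergence suffices. Fix $L(t)\to\infty$, and choose local rules $\phi_j$ with $\max_{\mathcal K}r(\phi_j,\cdot)<1/j$. By Lemma 1 and compactness, there are increasing $N_j$ such that $R_n(\phi_j,G)<1/j$ whenever $n\ge N_j$ and $G$ is $L(\log n)$-good at $\log n$. Using $\phi_j$ for $N_j\le n<N_{j+1}$ therefore $0$-learns all distributions that are $L(t)$-good at every large $t$.

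### 3.3 Heavy and light tails for the missing mass

The obstruction in Theorem 1(c) also occurs for the missing mass $M_n$, the probability of the symbols absent from a sample from $p$ on $\{1,2,\dots\}$. Definition 1 applies with $M_n$ in place of $W_n$.

Let $\Phi_r(n)$ be the expected number of symbols seen exactly $r$ times. Let $\mathcal H$ be the family for which $\Phi_1(n)\to\infty$ and $\Phi_2(n)/\Phi_1(n)$ is bounded. The Good–Turing estimator $0$-learns $\mathcal H$ (Ben-Hamou, Boucheron and Ohannessian, 2017, Corollary 5.3).

Let $\mathcal E$ consist of the distributions whose hazards $h(x)=p(x)/\sum_{y\ge x}p(y)$ are rational, lie in $(0,1)$, and are eventually constant. These have geometric tails. The family is countable, and hence $0$-learnable. Indeed, under a prior charging every member, Doob's consistency theorem shows that the posterior mode is eventually the true distribution.

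**Theorem 3.** *No estimator $0$-learns the missing mass on $\mathcal H\cup\mathcal E$. If $\hat M_n$ $0$-learns $\mathcal E$, there are $p^\star\in\mathcal H$ and $n_j\to\infty$ such that $\hat M_{n_j}/M_{n_j}\to0$ in probability under $p^\star$.*

The proof is in the appendix. Thus adding a countable set to a learnable family can destroy learnability. No estimator can repair Good–Turing on all eventually geometric tails while keeping its guarantee on $\mathcal H$.

## 4. Summary

Under an assumption on the limiting shapes of a tail, estimating the probability of exceeding the sample maximum has the same minimax risk as a problem about one Poisson sample. Learning at every fixed confidence is possible exactly when that problem can be solved without error, and one estimator then serves for all such assumptions. Consistency always requires a further restriction.

Several questions remain. The two tests in Lemma 5 leave a gap, and we have not decided the critical case $b=4$ of the tent example. Our selection procedure is designed for the proof, and a practical version would be useful. It would also be natural to seek a counterpart of Theorem 1(a) for multivariate extremes and for tails that are not tame.

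## Appendix A. Proof of Theorem 3

**(Construction)** Write $M_n(p)$ for the mass that $p$ gives to the unseen symbols. Let $p_1$ have constant hazard $1/2$, and put $n_0=1$.

Suppose that $p_j\in\mathcal E$ has eventual hazard $h=2^{-j}$. For large $x$, let $p'$ have the same hazards up to $x$ and hazard $h/2$ afterwards. Both distributions give the same mass $\tau$ to $(x,\infty)$, and
$$\frac{p'(x+i)}{p_j(x+i)}=\frac12\left(\frac{1-h/2}{1-h}\right)^{i-1},\qquad i\ge1 .$$
Choose $d$ such that this ratio exceeds $j$ for all $i>d$.

Put $n=\lceil\lambda/\tau\rceil$. Under $p'$, the expected number of unseen symbols in $\{1,\dots,x+d\}$ is at most
$$\sum_{i\ge1}e^{-\lambda h(1-h)^{-i}}+\sum_{i=1}^de^{-\lambda(h/2)(1-h/2)^{i-1}}+o(1)\qquad\text{as }x\to\infty .$$
The last term accounts for the finitely many symbols before the hazard of $p_j$ becomes constant. Fix $\lambda\ge1$ so large that this bound is below $1/j$ for all large $x$. Then $M_n(p')\ge jM_n(p_j)$ with probability at least $1-1/j$.

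Since $n\tau\le\lambda+1$, there is a $B$ independent of $x$ with the following property. With $p'$-probability at least $1-1/j$, at most $B$ observations exceed $x$ and none exceeds $x+B$. On this event, the likelihood ratio of $p'$ to $p_j$ is at most a constant $C_j$ independent of $x$. Hence, for large $x$,
$$\mathbf P_{p'}\{\hat M_n>2M_n(p_j)\}\le\frac1j+C_j\,\mathbf P_{p_j}\{\hat M_n>2M_n(p_j)\}\le\frac2j .$$
Fix such an $x$ with $n_{j-1}\tau\le1/j$, and set $p_{j+1}=p'$ and $n_j=n$.

Let $p^\star$ be the limit of the $p_j$. It is a probability distribution, since the successive values of $\tau$ tend to zero. Samples of size $n_j$ from $p^\star$ and $p_{j+1}$ can be coupled to agree unless they pass the next cut, which has probability at most $1/j$. Their missing masses then agree too, being one minus the observed mass. Therefore
$$\mathbf P_{p^\star}\{\hat M_{n_j}/M_{n_j}\le2/j\}\ge1-4/j .$$

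**(Membership in $\mathcal H$)** The hazards of $p^\star$ decrease to zero, are at most $1/2$, and drop by at most a factor of two at each step. Thus
$$\tfrac14\le p^\star(x+1)/p^\star(x)\le e^{-h(x)} .$$
For $n\ge4$, let $x_n$ be the first symbol with $p^\star(x_n)\le1/n$, and put $h_n=h(x_n)$. The symbols from $x_n$ onward have total mass $p^\star(x_n)/h_n$, which lies between $1/(4nh_n)$ and $1/(nh_n)$. They contribute at least $1/(4eh_n)$ to $\Phi_1(n)$ and at most $1/(2h_n)$ to $\Phi_2(n)$.

For each $i\ge0$, at most $1+1/h_n$ earlier symbols have $np^\star(x)\in(e^i,e^{i+1}]$. Each contributes at most $\exp(2i+2-e^i/2)$ to $\Phi_2(n)$. Summing over $i$ gives $\Phi_2(n)=O(1/h_n)$. Since $\Phi_1(n)\ge1/(4eh_n)\to\infty$, we conclude that $p^\star\in\mathcal H$. ∎
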